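# Local functionals of a square integrable Lévy process: parametric rates and the variation of the paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A real Lévy process with finite second moments and Lévy measure $\nu$ is observed at times $\Delta,\dots,n\Delta=T$. We ask whether some functional $\int f\,d\nu$, with $f$ bounded, not almost everywhere zero and compactly supported away from the origin, can be estimated at rate $T^{-1/2}$, uniformly over small compound Poisson perturbations of the process. For fixed $\Delta$, this is possible if and only if the paths have finite variation. The result follows from upper and lower risk bounds, valid for all $\Delta\le1$, in terms of small ball probabilities of a realized variation. These bounds also characterize the sampling frequencies at which the jumps above a threshold can be counted at rate $T^{-1/2}$, if the threshold is allowed a fixed tolerance. For fixed $\Delta$ and stable-like processes of index $\alpha\ge1$, we find the exact exponent of the risk in this counting problem.

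## 1 Introduction

Whoever fits a Lévy model to insurance claims or to asset returns wants to know how often jumps of a given size occur. Such quantities are linear functionals $\nu(f)=\int f\,d\nu$ of the Lévy measure. Their test functions are *local*: they ignore all jumps outside a prescribed range. From a continuous record on $[0,T]$, one estimates them at rate $T^{-1/2}$ by summing over the jumps.

For observations at distance $\Delta$, two regimes are usually distinguished. When $\Delta\to0$ quickly enough, the rate $T^{-1/2}$ persists [16]. When $\Delta$ is fixed, one has a deconvolution problem whose difficulty depends on the decay of the characteristic function $\varphi$ of an increment.

In the second regime, Neumann and Reiß [14] obtain the parametric rate if $\varphi$ decays polynomially and $f$ is smooth enough. For exponential decay, they show that the minimax rates over test functions of finite smoothness are logarithmic. Donsker theorems are known for compound Poisson processes [4, 6] and under slow polynomial decay [15]. Information bounds are given in [18].

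Our starting point is the work of Kappus [12, 13], who derives rates and an adaptive procedure for linear functionals, including local ones. For tempered stable processes these rates are again logarithmic. As in [7], the process is assumed to have finite variation. Nothing in the rates suggests that this assumption is more than a convenience.

We show that finite variation is the exact borderline for local inference at the parametric rate. All our processes have finite second moments, and lower bounds are meant in the minimax sense, over classes containing the small compound Poisson perturbations of a given process. Let $\Delta$ be fixed and $N(x)=\nu((x,\infty))$. A single estimator $\hat N$, without a smoothing parameter, satisfies
$$N(x+h)-O_P(T^{-1/2})\le\hat N(x)\le N(x-h)+O_P(T^{-1/2})\quad\text{uniformly in }x>h,$$
for every $h>0$ and every process of finite variation. For a process of infinite variation, no bounded test function which vanishes near the origin and on a half-line admits the rate $T^{-1/2}$, unless it vanishes almost everywhere.

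Section 2 contains the model, the risk bounds and this dichotomy. It also gives a necessary and sufficient condition on $\Delta=\Delta_n$ for the parametric rate. Section 3 determines the exact exponents for stable-like processes of infinite variation. The proofs are collected in Section 4.

The key observation is that, under finite variation, an increment and the sum of the absolute values of its jumps have characteristic functions of the same modulus. The second variable is nonnegative. Its bridges are therefore compactly supported kernels, which gives the upper bound. Its convolution inverse lives on a half-line, which gives the lower bound.

The analytic background is classical. A logarithmic integral decides whether compactly supported functions can have a prescribed Fourier decay [17, 10, 2], and our lower bound is modelled on Wiener–Kolmogorov prediction [8]. The probabilistic constructions turn these principles into finite sample bounds which need no assumption on the decay of $\varphi$.

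## 2 Estimation of local functionals in the Lévy model

### 2.1 Statistical model and assumptions

We observe the increments $Z_j=X_{j\Delta}-X_{(j-1)\Delta}$, $j=1,\dots,n$, of a real Lévy process with $\mathbb EX_1^2<\infty$. Their characteristic function is $\varphi=e^{\Delta\Psi}$, where
$$\Psi(u)=i\gamma u-\tfrac12\sigma^2u^2+\int(e^{iux}-1-iux)\,\nu(dx).$$
The paths have finite variation if and only if $\sigma=0$ and $\int|x|\,\nu(dx)<\infty$. Throughout, $0<\Delta\le1$ and $T=n\Delta\ge e^8$. A fixed $\Delta>1$ is covered by changing the unit of time. We write $\mathcal Fg(u)=\int e^{iux}g(x)\,dx$.

The process belongs to a class $\mathcal M$, about which we always assume the following.

**2.1 Assumptions.** There are a Lévy process $X^0$ and constants $B,\delta>0$ such that:

(A1) Every $X\in\mathcal M$ satisfies $\mathbb EX_1^2\le B$ and $\operatorname{Re}\Psi\ge\operatorname{Re}\Psi_0-B$.

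(A2) $\mathcal M$ contains $X^0$, and it contains $X^0+Y$ for every independent compound Poisson process $Y$ whose Lévy measure $\Pi$ satisfies $\int(1+x^2)\,\Pi(dx)\le\delta$.

The index $0$ refers to $X^0$. Any square integrable Lévy process can serve as $X^0$. The class may be an arbitrarily small neighbourhood as in (A2). It may also consist of all processes satisfying (A1), with $B$ large enough, in which case the small jumps are unknown as well. We put
$$\omega(u):=-\log|\varphi_0(u)|=-\Delta\operatorname{Re}\Psi_0(u).$$

**2.2 Definition.** For a bounded Borel function $f$ vanishing near the origin, let
$$R_n(f):=\inf_{\hat\theta}\sup_{X\in\mathcal M}\mathbb E\big[|\hat\theta-\nu(f)|^2\wedge1\big]^{1/2}.$$
For a fixed threshold $y>0$ and a tolerance $h>0$, let
$$r_n(h):=\inf\big\{R_n(f):\ 1_{[y+h,\infty)}\le f\le1_{(y,\infty)}\big\}.$$

Thus $r_n(h)$ is the best precision with which the jumps above $y$ can be counted, if those in $(y,y+h)$ may be given any weights between zero and one.

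### 2.2 Estimation procedure and risk bounds

We use a minimum distance estimator of the kind introduced in [14]. Let $\varphi_n$ be the empirical characteristic function of the increments and
$$d(\varphi,\tilde\varphi)^2:=\int\frac{|\varphi'(u)-\tilde\varphi'(u)|^2}{1+u^2}\,du.$$

**2.3 Definition.** Let $\hat\varphi=e^{\Delta\hat\Psi}$ minimize $d(\cdot,\varphi_n)$, up to an error $\Delta T^{-1/2}$, over all square integrable Lévy processes. Let $\hat\nu$ be its Lévy measure, $\hat N(x):=\hat\nu((x,\infty))$ and
$$\ell_h:=\sup_{x>h}\operatorname{dist}\big(\hat N(x),[N(x+h),N(x-h)]\big).$$

The metric $d$ is separable, so a measurable choice can be made from a countable dense set. The estimator does not depend on $X^0$, $B$, $y$ or $h$.

The risk will be described by the following variation process.

**2.4 Definition.** Let $\lambda:=\frac14\log T$, and let $\xi$ be the difference of two independent copies of $X^0_{\Delta/(2\lambda)}$. Let $(W_t)$ be the compound Poisson process with intensity $\lambda$ and jumps distributed as $|\xi|$. Put
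$$p_t(h):=\mathbb P(W_t\le h),\qquad v_n:=\mathbb EW_1=\lambda\,\mathbb E|\xi|.$$
If $X^0$ has finite variation, let $V_t:=\sum_{s\le t}|X^0_s-X^0_{s-}|$.

One may think of $W_1$ as the realized variation of the symmetrized process between two observations, on a grid of about $\lambda$ points.

**2.5 Theorem.** *For every $h>0$ there is a probability density $K$ on $[0,h]$, depending on $X^0,h,\Delta$ and $n$, such that the functions $f_x(z):=\int_{-\infty}^{z-x}K$ satisfy*
$$\sup_{X\in\mathcal M}\mathbb E\Big[\sup_{x>0}|\hat\nu(f_x)-\nu(f_x)|^2\wedge1\Big]^{1/2}\le\frac{C\,(h+h^{-4})}{\sqrt T\;p_{60}(h/2)},\tag{2.1}$$
*where $C$ depends only on $B$. The same bound holds for $r_n(h)$ and for $\sup_{\mathcal M}\mathbb E[\ell_h^2\wedge1]^{1/2}$.*

*If $X^0$ has finite variation, these statements also hold with $\mathbb P(V_{60\Delta}\le h/2)>0$ in place of $p_{60}(h/2)$, and with $K$ independent of $n$.*

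Small ball probabilities also bound the risk from below. Let $G(p):=p\log(e/p)$, which is increasing on $(0,1]$.

**2.6 Theorem.** *Let $y\in\mathbb R$ and $0<h\le h_0$. If $f$ is a bounded Borel function vanishing on $(-\infty,y]$ and near the origin, then*
$$R_n(f)\ge c\Big(1\wedge\frac{\|f\|_{L^2(y,y+h)}}{\sqrt T\;G(p_1(h))}\Big).\tag{2.2}$$
*For $y>0$, we also have*
$$r_n(h)\ge\frac{c\sqrt h}{\sqrt T\;G(p_1(2h))}.\tag{2.3}$$
*The constant $c>0$ depends only on $B,\delta,y$ and $h_0$.*

Since $p_{60}(h/2)\ge p_1(h/120)^{60}$, both bounds for $\sqrt T\,r_n(h)$ are essentially negative powers of small ball probabilities of $W_1$. The two powers differ, and we do not determine the best one for $r_n(h)$. In (2.2), however, the first power is attained.

**2.7 Proposition.** *Let $X^0$ have finite variation, $y>0$ and $0<b<h\le1$. There is a bounded continuous $f\ge0$, $f\ne0$, which vanishes on $(-\infty,y]$, does not depend on $n$, and satisfies*
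$$R_n(f)\le\frac{C\,b^{-5/2}\,\|f\|_{L^2(y,y+h)}}{\sqrt T\;\mathbb P(V_\Delta\le h-b)},$$
*where $C$ depends only on $X^0$, $B$ and $y$.*

### 2.3 Rates of convergence

We now state the main result.

**2.8 Theorem.** *For fixed $\Delta$ and $n\to\infty$, the following are equivalent.*

*(i) $X^0$ has finite variation.*

*(ii) For every nonempty open interval $I\subset(0,\infty)$, there is a continuous $f\ge0$, $f\neq0$, with compact support in $I$ and $R_n(f)=O(T^{-1/2})$.*

*(iii) Some bounded Borel function $f$, which vanishes near the origin and on a half-line but not Lebesgue almost everywhere, satisfies $\liminf\sqrt T\,R_n(f)<\infty$.*

*(iv) $r_n(h)=O(T^{-1/2})$ for every $h>0$.*

*(v) $\liminf\sqrt T\,r_n(h)<\infty$ for some $h>0$.*

*If they hold, then for $0<h\le1$, with constants independent of $h$,*
$$\frac{c\sqrt h}{G(\mathbb P(V_\Delta\le2h))}\le\liminf_n\sqrt T\,r_n(h)\le\limsup_n\sqrt T\,r_n(h)\le\frac{Ch^{-4}}{\mathbb P(V_{60\Delta}\le h/2)}.\tag{2.4}$$

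Under infinite variation, the parametric rate can be recovered by sampling more often. The next theorem says how often.

**2.9 Theorem.** *Let $\Delta=\Delta_n\in(0,1]$ and $T\to\infty$.*

*(a) We have $r_n(h)=O(T^{-1/2})$ for some $h>0$ if and only if $(v_n)$ is bounded.*

*(b) If $\Delta_n\to0$, we have $r_n(h)=O(T^{-1/2})$ for every $h>0$ if and only if $v_n\to0$.*

The criterion is easy to evaluate. By (4.2) below,
$$v_n\asymp\int_0^\infty\frac{\omega(u)\wedge\log T}{u^2}\,du.$$

**Examples**

(i) Let $X^0$ be tempered stable of index $\alpha\in(0,1)$, and fix $\Delta$. Then $r_n(h)\asymp T^{-1/2}$ for every $h>0$. De Bruijn's Tauberian theorem [3, Theorem 4.12.9] gives $-\log\mathbb P(V_t\le h)\asymp h^{-\alpha/(1-\alpha)}$ as $h\to0$. Hence the logarithms of both bounds in (2.4) have the exact order $h^{-\alpha/(1-\alpha)}$.

(ii) Let $\sigma_0=0$ and let $\nu_0$ have density $x^{-2}|\log|x||^{-\beta}$ near the origin. The Blumenthal–Getoor index is one for every $\beta$. The statements of Theorem 2.8 hold exactly when $\beta>1$.

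(iii) Let $-\operatorname{Re}\Psi_0(u)\asymp|u|^\alpha$ for large $|u|$, and let $\Delta_n\to0$, $T\to\infty$. Then Theorem 2.9 gives the following table.

| index | order of $v_n$ | rate $T^{-1/2}$ for every $h>0$ |
|---|---|---|
| $0<\alpha<1$ | $\Delta$ | always |
| $\alpha=1$ | $\Delta\log(\Delta^{-1}\log T)$ | iff $\Delta\log\log T\to0$ |
| $1<\alpha\le2$ | $\Delta^{1/\alpha}(\log T)^{1-1/\alpha}$ | iff $\Delta(\log T)^{\alpha-1}\to0$ |

## 3 Exact exponents under infinite variation

For fixed $\Delta$ and infinite variation, Theorem 2.8 excludes the parametric rate. For stable-like processes we can say what replaces it.

**3.1 Theorem.** *Fix $\Delta$ and $h>0$. Assume that $\omega(u)\sim c_0|u|^\alpha$ as $|u|\to\infty$, with $c_0>0$ and $1\le\alpha\le2$.*

*(a) If $\alpha=1$, then*
$$r_n(h)=T^{-\rho+o(1)},\qquad\rho=\frac1\pi\arctan\Big(\sinh\frac{\pi h}{4c_0}\Big).$$

*(b) If $\alpha>1$, then*
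$$r_n(h)=\exp\Big(-(1+o(1))\,\frac h2\Big(\frac{\log T}{2c_0}\Big)^{1/\alpha}\Big).$$

*In both cases the upper bound is attained by $\hat\nu$, and it also holds for $\sup_{\mathcal M}\mathbb E[\ell_h^2\wedge1]^{1/2}$.*

Part (a) covers square integrable normal inverse Gaussian processes, where $c_0$ is $\Delta$ times the scale parameter. Part (b) covers every $X^0$ with a Brownian component, with $\alpha=2$ and $c_0=\Delta\sigma_0^2/2$.

**3.2 Remark.** Fix $\Delta$ and suppose that $\nu_0((y,y+h])=0$. Then the lower bounds in (2.3), (2.4) and Theorem 3.1 also hold for estimating $N(y)$ over those $X\in\mathcal M$ which have no jumps in $(y,y+h]$. The constants may now depend on $\Delta$. On this subclass $N$ is constant on $[y,y+h]$, so the bounds apply to the loss $\ell_{h/2}$ of any estimator of $N$.

## 4 Proofs

The constants $c,C>0$ may change from line to line. We fix a smooth probability density $k$ with support in $[0,1]$ and put $k_b:=b^{-1}k(\cdot/b)$.

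### 4.1 Preliminaries

The variable $\xi$ has characteristic function $e^{-\omega/\lambda}$. Therefore
$$|\mathbb Ee^{iuW_t}|=e^{-t\omega_\lambda(u)},\qquad\omega_\lambda:=\lambda(1-e^{-\omega/\lambda})\le\omega\wedge\lambda.\tag{4.1}$$
For fixed $\Delta$, $\omega_\lambda$ increases to $\omega$ as $\lambda\to\infty$. The identity $|x|=\pi^{-1}\int(1-\cos ux)u^{-2}\,du$ gives
$$v_n=\frac1\pi\int\frac{\omega_\lambda(u)}{u^2}\,du.\tag{4.2}$$

Next, $\operatorname{Var}W_1=\lambda\mathbb E\xi^2\le\Delta B$. Since $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, we get $\mathbb Ee^{-aW_1}\le\exp(-av_n+a^2\Delta B/2)$ for $a\ge0$. Markov's inequality yields
$$p_1(h)\le\exp\Big(-\frac{(v_n-h)_+^2}{2\Delta B}\Big).\tag{4.3}$$

The first lemma reduces upper bounds to the choice of a kernel. It is in the spirit of [14, Theorem 4.2]. Put $\omega^*(u):=\sup_{|s|\le|u|}\omega(s)$ and $w(u):=|u|^{-1/2}(1+|u|)^3$.

**4.1 Lemma.** *Let $K$ be a probability density on $[0,h]$ with $\int|\mathcal FK|\,w<\infty$, and let*
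$$I(K):=\int|\mathcal FK(u)|\,w(u)\,\big(1\wedge T^{-1/2}e^{\omega^*(u)}\big)\,du.$$
*Then the left side of (2.1), $r_n(h)$ and $\sup_{\mathcal M}\mathbb E[\ell_h^2\wedge1]^{1/2}$ are at most $C(I(K)+T^{-1/2})$, where $C$ depends only on $B$.*

*Proof.* Let $X\in\mathcal M$, $D:=\hat\varphi-\varphi$ and $\eta:=d(\hat\varphi,\varphi)/\Delta$. We have
$$\mathbb E\,d(\varphi_n,\varphi)^2\le\pi\,\mathbb EZ_1^2/n\le\pi B\Delta/n,\qquad\eta\le2d(\varphi_n,\varphi)/\Delta+T^{-1/2}.$$
Hence $\mathbb E\eta^2\le C/T$. Since $D(0)=0$, the Cauchy–Schwarz inequality gives
$$|D(u)|\le\Delta\,\eta\,a(u),\qquad a(u):=|u|^{1/2}(1+|u|).\tag{4.4}$$
We claim that on the event $\{\eta\le\eta_0\}$, where $\eta_0:=e^{-3B/2}/4$,
$$|\hat\Psi(u)-\Psi(u)|\le C|u|\,w(u)\,\big(1\wedge\eta e^{\omega^*(u)}\big).\tag{4.5}$$

By (A1), $|\varphi|\ge e^{-B-\omega^*(u)}$ on $[-|u|,|u|]$. Suppose that $\eta\,a(u)e^{B+\omega^*(u)}\le1/2$. Then $|D/\varphi|\le1/2$ on this interval. By continuity, $\Delta(\hat\Psi-\Psi)$ is the principal logarithm of $1+D/\varphi$ there, so
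$$|\hat\Psi(u)-\Psi(u)|\le2\eta\,a(u)e^{B+\omega^*(u)}\le1.\tag{4.6}$$
Because $\omega^*(1)\le B/2$, this applies to all $|u|\le1$ and proves (4.5) for these $u$.

It also shows that $|\hat\Psi|\le C$ on $[-1,1]$. The function $|\hat\Psi|^{1/2}$ is subadditive [1, Proposition 7.15], so $|\hat\Psi(u)-\Psi(u)|\le Cu^2$ for $|u|\ge1$. For these $u$, either (4.6) applies or $1<2\eta\,a(u)e^{B+\omega^*(u)}$. In both cases the difference is also at most $Cu^2a(u)\eta e^{\omega^*(u)}$. This proves (4.5).

For $x>0$, the function $f_x$ vanishes near zero. Fourier inversion therefore gives
$$f_x(z)=\frac1{2\pi}\int\mathcal FK(-u)\,e^{-iux}\,\frac{e^{iuz}-1-iuz}{iu}\,du.$$
We integrate against $\nu$, using $|e^{iuz}-1-iuz|\le u^2z^2/2$ and Fubini's theorem, and obtain
$$\nu(f_x)=\frac1{2\pi}\int\mathcal FK(-u)\,e^{-iux}\,\frac{\Psi(u)}{iu}\,du.$$
Here the drift and the Brownian part contribute $\gamma f_x'(0)+\frac12\sigma^2f_x''(0)=0$. The same formula holds for $\hat\nu$. On $\{\eta\le\eta_0\}$ it follows that
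$$S:=\sup_{x>0}|\hat\nu(f_x)-\nu(f_x)|\le C(1+\sqrt T\eta)\,I(K).$$
Since $\mathbb P(\eta>\eta_0)\le C/T$, the first bound follows.

The function $f_y$ is admissible in the definition of $r_n(h)$, which gives the second bound. Finally, $N(x+h)\le\nu(f_x)\le N(x)$, and likewise for $\hat\nu$. For $x>h$ this implies $N(x+h)-S\le\hat N(x)\le N(x-h)+S$, so $\ell_h\le S$. ∎

The second lemma reduces lower bounds to the choice of a perturbation. Put
$$\|\kappa\|_*:=\sum_{j=0}^2\big\|(\varphi_0\,\mathcal F\kappa)^{(j)}\big\|_{L^2}.$$

**4.2 Lemma.** *Let $\kappa$ be a real function with $\int(1+x^2)|\kappa|\le1$ and $\|\kappa\|_*\le T^{-1/2}$. Then every bounded Borel $f$ vanishing near the origin satisfies $R_n(f)\ge c\,(1\wedge|\int f\kappa|)$, where $c$ depends only on $B$ and $\delta$.*

*Proof.* Let $\beta$ be the multiple of $(1+x^2)^{-2}$ with $\int(1+x^2)\beta=\delta/2$. For $0<\varepsilon\le\delta/2$, the measures $\Pi_\pm$ with densities $\beta+\varepsilon\kappa_\pm$ are admissible in (A2). Let $P_\pm$ be the corresponding laws of an increment, and let $P_0$ be the law of $X^0_\Delta$. The two values of $\nu(f)$ differ by $\varepsilon\int f\kappa$.

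Put $P':=e^{-\varepsilon\Delta\int\kappa}P_-$. With $\exp_*$ denoting the convolution exponential,
$$P_+-P'=\varepsilon\Delta\,\kappa*P_0*Q,\qquad Q:=e^{-\Delta\Pi_+(\mathbb R)}\int_0^1\exp_*\big(t\Delta\Pi_++(1-t)\Delta\Pi_-\big)\,dt.$$
The positive measure $Q$ satisfies $\int(1+x^2)\,dQ\le C$. Moreover $P_+\ge e^{-\delta}\Delta\,\beta*P_0$. Since $P_0([-\sqrt{2B},\sqrt{2B}])\ge1/2$, the last measure has a density of at least $c\Delta(1+x^2)^{-2}$.

Let $H$ denote the Hellinger distance between finite measures. The singular parts of $P_+$ and $P'$ coincide. Using $1+(x+z)^2\le2(1+x^2)(1+z^2)$ and Plancherel's theorem, we find
$$H^2(P_+,P')\le C\varepsilon^2\Delta\,\big\|(1+x^2)(\kappa*P_0*Q)\big\|_{L^2}^2\le C\varepsilon^2\Delta\|\kappa\|_*^2\le C\varepsilon^2/n.$$
By Sobolev's inequality, $|\int\kappa|=|(\varphi_0\mathcal F\kappa)(0)|\le\|\kappa\|_*$. Hence $H^2(P',P_-)\le C\varepsilon^2/n$ as well.

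For $\varepsilon$ small, depending only on $B$ and $\delta$, the $n$-fold products of $P_+$ and $P_-$ therefore have total variation distance at most $1/2$. Le Cam's two point bound [19, Theorem 2.2] gives the claim. ∎

### 4.2 Proofs of the results of Section 2

**Proof of Theorem 2.5.** Multiply each jump of $W$ by an independent variable, uniform on $[0,1]$. The resulting subordinator $\bar W$ satisfies $\bar W\le W$ and
$$|\mathbb Ee^{iu\bar W_t}|=e^{-t\bar\omega(u)},\qquad\bar\omega(u):=\int_0^1\omega_\lambda(su)\,ds.$$
The inequality $1-\cos(a+a')\le2(1-\cos a)+2(1-\cos a')$ shows that
$$\omega_\lambda(s)\le2\omega_\lambda(t)+2\omega_\lambda(s-t)\quad\text{for all }s,t,\tag{4.7}$$
and the same holds for $\bar\omega$.

For $0\le s\le u$, averaging (4.7) over $t\in[0,u]$ gives $\omega_\lambda(s)\le6\bar\omega(u)$. Consequently
$$6\bar\omega\ge\lambda\big(1-e^{-\omega^*/\lambda}\big)\ge\tfrac25\,(\omega^*\wedge2\lambda).$$
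Since $e^{2\lambda}=\sqrt T$, this means that
$$1\wedge T^{-1/2}e^{\omega^*(u)}\le T^{-1/2}e^{15\bar\omega(u)}.\tag{4.8}$$

Let $b:=(h\wedge1)/4$ and $p:=p_{60}(h/2)$. Let $q$ be the convolution of $k_b$ with the law of $\bar W_{30}$. It is a smooth density on $[0,\infty)$, and $\int_0^hq*q\ge p$. Thus $(q*q)(z_0)\ge p/h$ for some $z_0\in(0,h]$. We take the bridge density
$$K(x):=\frac{q(x)\,q(z_0-x)}{(q*q)(z_0)},$$
which is supported in $[0,h]$. By (4.7) for $\bar\omega$, and because $\mathcal Fk$ is a Schwartz function,
$$\begin{aligned}|\mathcal FK(u)|&\le\frac h{2\pi p}\int e^{-30\bar\omega(t)-30\bar\omega(u-t)}\,|\mathcal Fk(bt)|\,|\mathcal Fk(b(u-t))|\,dt\\&\le\frac{Ch}{pb}\,e^{-15\bar\omega(u)}\,(1+b|u|)^{-4}.\end{aligned}$$
Now $\int w(u)(1+b|u|)^{-4}\,du\le Cb^{-7/2}$. Together with (4.8), this gives $I(K)\le Chb^{-9/2}/(p\sqrt T)$. Lemma 4.1 proves the first part.

Under finite variation, $|\mathbb Ee^{iuV_{\Delta t}}|=e^{-t\omega(u)}$. We repeat the construction with $(V_{\Delta t})$ and $\omega$ in place of $(W_t)$ and $\omega_\lambda$. Then $6\bar\omega\ge\omega^*$, so (4.8) still holds, and $K$ does not depend on $n$.

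It remains to see that $\mathbb P(V_t\le s)>0$ for all $s,t>0$. For small $\varepsilon$, the jumps of modulus at most $\varepsilon$ contribute less than $s/2$ to $\mathbb EV_t$. Independently of them, there is no larger jump in $[0,t]$ with positive probability. ∎

**Proof of Theorem 2.6.** We may assume $\|f\|_{L^2(y,y+h)}>0$. Let $\mu$ be the law of $-|\xi|$. Then $\Gamma:=\exp_*(\lambda(\mu-\delta_0))$ is the law of $-W_1$. Its convolution inverse $\Gamma^{-1}=\exp_*(-\lambda(\mu-\delta_0))$ is carried by $(-\infty,0]$, and its variation measure satisfies
$$|\Gamma^{-1}|\le e^{2\lambda}\Gamma=\sqrt T\,\Gamma.$$
Let $\Gamma_h$ be the restriction of $\Gamma$ to $[-h,0]$. Its mass is $p:=p_1(h)$. Define
$$\kappa_0:=\frac{f\,1_{(y,y+h]}}{\|f\|_{L^2(y,y+h)}},\qquad\kappa:=\kappa_0*\Gamma_h*\Gamma^{-1}=\kappa_0-\kappa_0*(\Gamma-\Gamma_h)*\Gamma^{-1}.$$
The last term vanishes on $(y,\infty)$. Hence
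$$\int f\kappa=\|f\|_{L^2(y,y+h)}.\tag{4.9}$$
Since $\mathbb EW_1^2\le v_n^2+B$, we also have
$$\int(1+x^2)|\kappa|\le C\sqrt T\,p\,(1+v_n)^2.\tag{4.10}$$

To bound $\|\kappa\|_*$, write
$$\varphi_0\,\mathcal F\kappa=\mathcal F\kappa_0\cdot\mathcal F\Gamma_h\cdot e^E,\qquad E:=\Delta\Psi_0-\lambda(\mathcal F\mu-1).$$
The derivatives of order $0,1,2$ of the first factor are bounded by $C$ in $L^2$. Those of the second factor are bounded by $Cp$ uniformly. For the third factor, $|e^E|=e^{\omega_\lambda-\omega}\le1$ and $|E''|\le2B$.

To estimate $E'$, put $s:=\Delta/(2\lambda)$ and differentiate the characteristic function of $X^0_s-\gamma_0s$. With Jensen's inequality, this gives
$$s\,|\Psi_0'-i\gamma_0|\,e^{-\omega/(2\lambda)}\le\mathbb E|X^0_s-\gamma_0s|\le\mathbb E|\xi|.$$
Therefore $|E'|\le\sqrt B+3v_ne^{\omega/(2\lambda)}$. Moreover $|e^E|e^{\omega/\lambda}\le e^2$. This is clear where $\omega\le2\lambda$. Elsewhere $\omega_\lambda-\omega+\omega/\lambda\le\lambda-\omega/2\le0$, because $\lambda\ge2$. Thus $e^E$ and its first two derivatives are bounded by $C(1+v_n)^2$, and
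$$\|\kappa\|_*\le Cp\,(1+v_n)^2.\tag{4.11}$$

By (4.3), $v_n\le h+\sqrt{2B\log(1/p)}$, so that $p(1+v_n)^2\le CG(p)$. In view of (4.10) and (4.11), Lemma 4.2 applies to $\kappa/(C\sqrt T\,G(p))$. Now (4.9) gives (2.2).

For (2.3), use (2.2) with $2h$ in place of $h$. Every admissible $f$ has $\|f\|_{L^2(y,y+2h)}\ge\sqrt h$. The minimum with $1$ can be dropped, since $p_1(2h)\ge e^{-\lambda}=T^{-1/4}$. ∎

**Proof of Proposition 2.7.** Let $g$ be the convolution of $k_b$ with the law of $y+V_\Delta$, and let $f(x):=xg(x)$. This function is bounded because $\mathbb EV_\Delta<\infty$. Also
$$\|f\|_{L^2(y,y+h)}\ge\int_y^{y+h}f\ge y\,\mathbb P(V_\Delta\le h-b),\qquad|\mathcal Fg(u)|=e^{-\omega(u)}|\mathcal Fk(bu)|.$$

Integrate the second inequality of (A1) against the standard Cauchy density. This shows that every $X\in\mathcal M$ has $\sigma=0$ and $\int(1-e^{-|x|})\,d\nu\le C$. Hence $\int|x|\,d\nu\le C$ and $|\Psi'|\le C$. Since $g(0)=0$, Fourier inversion gives
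$$\nu(f)=\frac1{2\pi i}\int\mathcal Fg(-u)\,\Psi'(u)\,du.$$

For this proof, restrict the minimization in Definition 2.3 to $\mathcal M$. Then (4.4) and $\mathbb E\eta^2\le C/T$ remain valid, and $|\hat\Psi'|\le C$. We have $\Delta(\hat\Psi'-\Psi')=(D'-\Delta\hat\Psi'D)/\varphi$ and $|\varphi|\ge e^{-B-\omega}$. It follows that
$$|\hat\nu(f)-\nu(f)|\le\frac C\Delta\int|\mathcal Fk(bu)|\,\big(|D'(u)|+|D(u)|\big)\,du\le Cb^{-5/2}\eta.$$
The last step uses the Cauchy–Schwarz inequality for $D'$ and (4.4) for $D$. Thus $R_n(f)\le Cb^{-5/2}T^{-1/2}$, which implies the claim. ∎

**Proof of Theorem 2.8.** Assume (i). The second part of Theorem 2.5 gives (iv) and the upper bound in (2.4). It also gives (ii), with $f=f_x-f_{x+h}$ and $[x,x+2h]\subset I$. Clearly (ii) implies (iii), and (iv) implies (v).

Suppose that (i) fails. By (4.2), $v_n$ increases to $\pi^{-1}\int\omega(u)u^{-2}\,du$. This limit is infinite if $\sigma_0>0$, and otherwise it equals $\Delta\int|x|\,d\nu_0=\infty$. By (4.3), $p_1(h)\to0$ for every $h$.

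Now (2.3) excludes (v). If $f$ is as in (iii) and vanishes on a left half-line, we choose $h$ so that the norm in (2.2) is positive and obtain $\sqrt T\,R_n(f)\to\infty$. Right half-lines are treated by passing to $-X$. So (iii) fails as well.

Finally, under (i), monotone convergence gives for every $a>0$
$$-\log\mathbb Ee^{-aW_1}=\int\frac{a\,\omega_\lambda(u)}{\pi(a^2+u^2)}\,du\longrightarrow\Delta\int(1-e^{-a|x|})\,\nu_0(dx).$$
Hence $W_1\to V_\Delta$ in law, and $\limsup p_1(2h)\le\mathbb P(V_\Delta\le2h)$. The lower bound in (2.4) follows from (2.3). ∎

**Proof of Theorem 2.9.** If $h\ge240v_n$, Markov's inequality gives $p_{60}(h/2)\ge1/2$. With Theorem 2.5, this proves sufficiency in (a) and (b).

If $v_n\to\infty$ along a subsequence, then (4.3) shows that $p_1(2h)\to0$ along it, for every $h$. If $\Delta_n\to0$ and $v_n\ge3h$ along a subsequence for some $h>0$, the same conclusion holds for that $h$. In both cases $\sqrt T\,r_n(h)$ is unbounded by (2.3). ∎

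### 4.3 Proof of Theorem 3.1

Put $L:=\frac12\log T$, $U:=(L/c_0)^{1/\alpha}$ and $\tau:=h/2$. For $\alpha=1$, let $A(t):=U/\cosh(\pi t/(2c_0))$. Then
$$\int_0^\tau A(t)\,dt=2\rho L,\qquad\int_0^\infty\big(A(t)^2-u^2\big)_+^{1/2}\,dt=(L-c_0|u|)_+.\tag{4.12}$$
For the second identity, substitute $x=\tanh(\pi t/(2c_0))$ and use
$$\int_0^r\frac{\sqrt{r^2-x^2}}{1-x^2}\,dx=\frac\pi2\big(1-\sqrt{1-r^2}\big),\qquad0\le r\le1.$$

#### 4.3.1 Upper bounds

The Kaiser window $K_{t,A}$ is the probability density proportional to $I_0(A\sqrt{t^2-x^2})$ on $[-t,t]$, where $I_0$ is the modified Bessel function. Its Fourier transform is $\frac{tA}{\sinh tA}\cdot\frac{\sinh z}z$ with $z=t\sqrt{A^2-u^2}$; see [11]. Hence
$$|\mathcal FK_{t,A}(u)|\le(1+2tA)\exp\big(-tA+t(A^2-u^2)_+^{1/2}\big).\tag{4.13}$$

Fix $0<\tau'<\tau$ and let $K_1$ be a probability density on $[-\tau',\tau']$. For large $n$, a translate $K$ of $K_1*k_{1/L}$ is supported in $[0,h]$, and
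$$I(K)\le CL^{7/2}\sup_u|\mathcal FK_1(u)|\,\big(1\wedge e^{\omega^*(u)-L}\big).\tag{4.14}$$

For (b), take $K_1=K_{\tau',A}$ with $A=(1-\varepsilon)U$ and $0<\varepsilon<1$. For $|u|\le A$, the last factor in (4.14) is at most $e^{-c_\varepsilon L}$ for large $n$. For $|u|\ge A$, we have $|\mathcal FK_1(u)|\le CUe^{-\tau'A}$. Since $U=o(L)$ and $\log L=o(U)$, it follows that $I(K)\le e^{-(1-\varepsilon)\tau'U+o(U)}$. Apply Lemma 4.1, then let $\varepsilon\to0$ and $\tau'\to\tau$.

For (a), we superpose windows, as suggested by the formula for equilibrium measures in [5]. Fix $J\in\mathbb N$ and let $K_1$ be the convolution of $K_{\tau'/J,\,A(j\tau'/J)}$ over $j=1,\dots,J$. Because $A(\cdot)$ is decreasing, (4.12) and (4.13) give
$$|\mathcal FK_1(u)|\le(CL)^J\exp\Big(-\frac{\tau'}J\sum_{j=1}^JA(j\tau'/J)+(L-c_0|u|)_+\Big).$$
On the other hand, uniformly in $u$,
$$1\wedge e^{\omega^*(u)-L}\le\exp\big(-(L-c_0|u|)_++o(L)\big).$$
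The Riemann sum divided by $L$ does not depend on $n$, and it tends to $2\rho$ as $J\to\infty$ and $\tau'\to\tau$. By (4.14) and Lemma 4.1, the risk is at most $T^{-\rho+o(1)}$.

#### 4.3.2 Lower bounds

We use an extremal function of a slit domain. Related extremal functions occur in the approximation of the sign function by entire functions [9].

Let $A\ge2$ and $\Omega:=\mathbb C\setminus\{u\in\mathbb R:|u|\ge A\}$. Let $m\ge0$ be even, continuous and compactly supported on $\mathbb R$. The domain $\Omega$ is simply connected. So there is a holomorphic $F$ on $\Omega$, with $F(0)$ real, whose real part is the bounded harmonic function with boundary values $m$. With the principal branch $s(z):=\sqrt{A^2-z^2}$, put
$$\Phi(z):=\frac{\exp(-\tau s(z)-F(z))}{1+s(z)}.$$
By symmetry, $\Phi$ is positive on $(-A,A)$ and $\Phi(-\bar z)=\overline{\Phi(z)}$. We have $\operatorname{Re}F\ge0$, $\operatorname{Re}s(z)\ge|\operatorname{Im}z|$ and $|1+s(z)|^2\ge1+(|\operatorname{Re}z|-A)^2$.

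Consequently $e^{-i\tau z}\Phi$ belongs to the Hardy space $H^2$ of the upper half-plane, and $e^{i\tau z}\Phi$ to that of the lower one. Their norms are bounded by an absolute constant. By the Paley–Wiener theorem, the upper and lower boundary values of $\Phi$ are $\mathcal Fg_+$ and $\mathcal Fg_-$, where $g_\pm$ are real, $\|g_\pm\|_{L^2}\le C$, and
$$\operatorname{supp}g_+\subset[\tau,\infty),\qquad\operatorname{supp}g_-\subset(-\infty,-\tau].$$
The two boundary values agree on $(-A,A)$. Therefore $g:=g_+-g_-$ satisfies, almost everywhere,
$$|\mathcal Fg(t)|\le2e^{-m(t)}\big(1+(|t|-A)^2\big)^{-1/2}\,1_{\{|t|\ge A\}}.\tag{4.15}$$

Fix a real even Schwartz function $\chi$ with $\chi(0)=1$, $\mathcal F\chi\ge0$ and $\operatorname{supp}\mathcal F\chi\subset[-1,1]$. Put $\kappa(x):=(\chi g)(x-y-\tau)$. Then $\int(1+x^2)|\kappa|\le C$, and $\kappa$ vanishes on $(y,y+h)$. For every $f$ admissible in $r_n(h)$,
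$$\int f\kappa=\int\chi g_+=\frac1{2\pi}\int_{-1}^1\mathcal F\chi\cdot\Phi\ \ge\ \frac1{1+A}\exp\Big(-\tau A-\frac{A+1}{A-1}F(0)\Big).\tag{4.16}$$
The last step is Harnack's inequality for $\operatorname{Re}F$ in the disc $\{|z|<A\}$.

For $j\le2$ we have
$$|(\mathcal F\kappa)^{(j)}(u)|\le C\int_{u-1}^{u+1}|\mathcal Fg|,\qquad|\varphi_0^{(j)}(u)|\le C(1+u^2)e^{-\omega(u)}.$$
Given $0<\varepsilon<1$, the second bound is at most $C_\varepsilon e^{-(1-\varepsilon)c_0|t|^\alpha}$ whenever $|t-u|\le1$. By (4.15) and Young's inequality,
$$\|\kappa\|_*\le C_\varepsilon\sup_{|t|\ge A}\exp\big(-(1-\varepsilon)c_0|t|^\alpha-m(t)\big).\tag{4.17}$$

For (b), take $m=0$ and $A=(1-\varepsilon)^{-1/\alpha}U$. Then $F=0$ and $\|\kappa\|_*\le C_\varepsilon T^{-1/2}$. Lemma 4.2, applied to a constant multiple of $\kappa$, and (4.16) give $r_n(h)\ge c_\varepsilon e^{-\tau A}/(1+A)$. Let $\varepsilon\to0$.

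For (a), take $m(t)=(L-c_0|t|)_+$ and $A=A(\tau)$. Then (4.17) gives $\|\kappa\|_*\le C_\varepsilon e^{\varepsilon L}T^{-1/2}$. The map $z\mapsto A/z$ carries the harmonic measure of $\Omega$ at $0$ to the arcsine law on $[-1,1]$. So the set $\{A\le|u|\le t\}$ has harmonic measure $\frac2\pi\arccos(A/t)$, and
$$F(0)=\frac{2c_0}\pi\int_A^U\arccos\frac At\,dt=\frac{2c_0}\pi\Big(U\arccos\frac AU-A\operatorname{arcosh}\frac UA\Big)=2\rho L-\tau A.$$
Since $A\asymp L$, the right side of (4.16) is at least $cL^{-1}T^{-\rho}$. Lemma 4.2, applied to $c_\varepsilon e^{-\varepsilon L}\kappa$, yields $r_n(h)\ge c_\varepsilon L^{-1}T^{-\rho-\varepsilon/2}$. Letting $\varepsilon\to0$ completes the proof. ∎

#### 4.3.3 Proof of Remark 3.2

In Lemma 4.2, set $\beta$ equal to zero on $(y,y+h]$. We still have $\beta*\beta\ge c(1+x^2)^{-2}$. Using $P_+\ge\frac12e^{-\delta}\Delta^2\,\beta*\beta*P_0$, the proof goes through with constants depending also on $\Delta$, $y$ and $h_0$.

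In the proof of Theorem 2.6, use $\Gamma_{2h}$ and $\kappa_0=h^{-1/2}1_{(y+h,y+2h]}$. The resulting $\kappa$ vanishes almost everywhere on $(y,y+h]$, as does the one in Section 4.3.2. Under both hypotheses there are then no jumps in this interval, and $\nu(f)=N(y)$ for every admissible $f$. ∎

## References

[1] C. Berg and G. Forst. *Potential Theory on Locally Compact Abelian Groups.* Springer, 1975.

[2] A. Beurling and P. Malliavin. On Fourier transforms of measures with compact support. *Acta Math.* 107 (1962).

[3] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.

[4] B. Buchmann and R. Grübel. Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* 31 (2003).

[5] V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sb. Math.* 190 (1999).

[6] A. J. Coca. Efficient nonparametric inference for discretely observed compound Poisson processes. *Probab. Theory Related Fields* 170 (2018).

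[7] F. Comte and V. Genon-Catalot. Nonparametric adaptive estimation for pure jump Lévy processes. *Ann. Inst. H. Poincaré Probab. Statist.* 46 (2010).

[8] H. Dym and H. P. McKean. *Gaussian Processes, Function Theory, and the Inverse Spectral Problem.* Academic Press, 1976.

[9] A. Eremenko and P. Yuditskii. Uniform approximation of sgn x by polynomials and entire functions. *J. Anal. Math.* 101 (2007).

[10] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9 (1934).

[11] J. F. Kaiser and R. W. Schafer. On the use of the $I_0$-sinh window for spectrum analysis. *IEEE Trans. Acoust. Speech Signal Process.* 28 (1980).

[12] J. Kappus. Nonparametric adaptive estimation of linear functionals for low frequency observed Lévy processes. SFB 649 Discussion Paper, 2012.

[13] J. Kappus. Adaptive nonparametric estimation for Lévy processes observed at low frequency. *Stochastic Process. Appl.* 124 (2014).

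[14] M. H. Neumann and M. Reiß. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15 (2009).

[15] R. Nickl and M. Reiß. A Donsker theorem for Lévy measures. *J. Funct. Anal.* 263 (2012).

[16] R. Nickl, M. Reiß, J. Söhl and M. Trabs. High-frequency Donsker theorems for Lévy measures. *Probab. Theory Related Fields* 164 (2016).

[17] R. E. A. C. Paley and N. Wiener. *Fourier Transforms in the Complex Domain.* American Mathematical Society, 1934.

[18] M. Trabs. Information bounds for inverse problems with application to deconvolution and Lévy models. *Ann. Inst. H. Poincaré Probab. Statist.* 51 (2015).

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
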